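\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ph}{\bar\varphi}

\begin{document}
\begin{frontmatter}

\title{Learning for MPC without Blocking: Safe \& Stable Transfer between Arbitrary Schemes in Minimax Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a robust Model Predictive Control (MPC) scheme is learned online, a new parameter can be used only once the state is feasible for it, and this may never happen. Existing remedies rely on small steps, nested models or constraint margins. This paper determines when, and how fast, an arbitrary update can be implemented. For linear robust MPC with convex constraints and disturbances of bounded density, we prove that any safe and stable scheme can be replaced by any other in uniformly bounded expected time. The feasible sets may be disjoint, no margin is needed, and the system matrices may be unknown. The constraints and the Lyapunov decay rate are preserved whatever the learning algorithm does. For uniform disturbances in dimension $n$, the expected delay is at most $(n+1)\Delta$, where $\Delta$ is the diameter of the state constraints relative to the disturbance set, and the update rule is exactly minimax. We also treat disturbances that act on a subspace. For nonlinear systems, we give a necessary and sufficient condition on the feasible sets for blocking to be excluded, and show that any curvature of the steady-state set makes blocking possible.
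\end{abstract}

\end{frontmatter}

\section{Introduction}

Model Predictive Control (MPC) computes its inputs by repeatedly optimizing predicted trajectories under constraints. Its performance depends on a model, a cost and terminal ingredients, all of which can be tuned from data \cite{Hewing,GZ20}. Robust MPC is well suited to such tuning, because the learning algorithm can be restricted to parameters that each define a safe and stabilizing policy \cite{ZG21}.

Gros and Zanon \cite{GZ} pointed out that this restriction is not enough if learning takes place during operation. A new scheme can take over only when the state lies in its feasible set, and the old scheme may never bring it there. Learning is then \emph{blocked}. Assuming a bounded transition density and feasible sets that vary continuously, they show that the probability of blocking vanishes with the step size. They prove asymptotic stability if the parameters converge linearly, and otherwise input-to-state stability with an error caused by learning. These results do not say whether a given better controller can ever be reached, how long this takes, or whether learning must degrade stability.

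Related transfer problems have mostly been solved by means of a margin. Multimode regulators \cite{KG} and sequential composition \cite{Burridge} pass from one controller to the next when the state enters its domain, which is guaranteed if each limit set lies inside the next domain. MPC for tracking \cite{Limon} and feasibility governors \cite{FG} move a reference through strictly admissible steady states. Safe online control as in \cite{Li} assumes a strictly safe linear policy. Adaptive MPC typically retains feasibility through nested model sets, see, e.g., \cite{Lei}. A learner that optimizes performance, however, tends to remove margins, and its models need not be nested. For linear systems without constraints, see \cite{HM} on stable switching between linear controllers and \cite{Xu} on tracking the simulated trajectories of general policies. A different obstacle to safe adaptation, namely lack of information, is studied in \cite{Saligrama}.

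Our main result, Theorem~\ref{th:main}, is that linear robust MPC need never be blocked, however large the update. A robust scheme provides for the worst disturbance, and the realized disturbance almost always leaves part of that provision unused. We convert the unused part into progress towards the new scheme, which no later disturbance can undo. Theorem~\ref{th:lower} shows that no safe controller is faster in the worst case.

The rule that achieves this is the interpolation of Nguyen, Gutman, Olaru and Hovd \cite{Nguyen}, see also \cite{Rossiter}. It was introduced for nested invariant sets around one equilibrium, where convergence follows from contraction. Our contribution is that it terminates for arbitrary pairs of schemes, with no contraction towards the new one, and in optimal time. Drawing progress from random fluctuations is the idea of the Brownian ratchet \cite{Peskin}, and the use of a density bound against blocking is taken from \cite[Lemma~2]{GZ}.

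Section~\ref{sec:back} introduces the setting. Section~\ref{sec:generic} characterizes non-blocking updates for generic robust MPC, and Section~\ref{sec:linear} treats linear robust MPC. Section~\ref{sec:stab} establishes stability under arbitrary learning. Section~\ref{sec:ex} gives two examples that delimit the results, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

The real system is a controlled Markov chain with state $s_i\in\mathbb R^n$ and action $a_i\in\mathbb R^m$. It must satisfy
\begin{align}\label{eq:con}
(s_i,a_i)\in\Z,
\end{align}
where $\Z$ is compact. We write $\X$ for the projection of $\Z$ on the state space, $\mu$ for the Lebesgue measure and $|\cdot|$ for the Euclidean norm. Sums of sets are Minkowski sums. Policies, parameter proposals and selections of optimizers are taken to be measurable. The next assumption is made in \cite{GZ}, and we use it only where stated.

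\begin{Assumption}\label{as:dens}
For all $s,a$, the successor $s_+$ has a density bounded by $\ph<\infty$.
\end{Assumption}

A parameter $\theta$ defines a robust MPC scheme. Its model predicts a set of successors $\mathbb D_\theta(s,a)$. Its value function $\hat V_\theta:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and is finite exactly on the compact feasible set $\X^0_\theta$, where the policy $\pi_\theta$ is defined. We fix a decay rate $\gamma\in(0,1)$.

\begin{Definition}\label{def:cert}
The scheme $\theta$ is \emph{certified} if, for some $\delta_\theta\ge0$:
\begin{enumerate}
\item $(s,\pi_\theta(s))\in\Z$ for all $s\in\X^0_\theta$;
\item $s_+\in\mathbb D_\theta(s,a)$ almost surely for all $(s,a)\in\Z$;
\item $\hat V_\theta(s_+)\le\gamma\hat V_\theta(s)+\delta_\theta$ for all $s\in\X^0_\theta$ and all $s_+\in\mathbb D_\theta(s,\pi_\theta(s))$;
\item $\mathbb L_\theta:=\{\hat V_\theta\le\delta_\theta/(1-\gamma)\}$ is nonempty.
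\end{enumerate}
\end{Definition}

These are the safety and stability requirements of \cite{GZ} for a scheme whose model is valid. For $c\in[0,\infty]$, define the nonempty compact sets
\begin{align}
S_\theta(c):=\Big\{s\in\X^0_\theta\ \Big|\ \hat V_\theta(s)\le\tfrac{\delta_\theta}{1-\gamma}+c\Big\}.
\end{align}
They increase from $S_\theta(0)=\mathbb L_\theta$ to $S_\theta(\infty)=\X^0_\theta$, and
\begin{align}\label{eq:inv}
s\in S_\theta(c)\ \Rightarrow\ \mathbb D_\theta(s,\pi_\theta(s))\subseteq S_\theta(\gamma c).
\end{align}
We fix $c_0\in[0,\infty]$ and set $c_i:=\gamma^ic_0$. Without updates, $s_0\in S_\theta(c_0)$ gives $s_i\in S_\theta(c_i)$ for all $i$. We require updates to respect the same levels $c_i$. The choice $c_0=\infty$ asks for safety only.

\begin{Definition}
A \emph{transfer} from $\theta$ to $\theta'$ is a causal control law which, from any $s_0\in S_\theta(c_0)$, almost surely satisfies \eqref{eq:con} before the time
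\begin{align}
T:=\inf\{i\ge0\mid s_i\in S_{\theta'}(c_i)\}.
\end{align}
From time $T$ on, $\pi_{\theta'}$ is applied. The transfer is \emph{non-blocking} if $T<\infty$ almost surely.
\end{Definition}

\begin{Remark}
In \cite{GZ}, validity of the model is a belief held with probability $\sigma$. Our safety statements hold along every trajectory consistent with the models in use. They therefore give $\sigma$-safety, with $\sigma$ the probability that these models are jointly valid.
\end{Remark}

\section{Non-Blocking Updates for Generic Robust MPC}\label{sec:generic}

In this section the dynamics and the constraints are arbitrary. We begin with a technical lemma. It considers a measure of progress that cannot decrease, and shows that the volume available to the state then shrinks at a definite rate.

\begin{Lemma}\label{lem:vol}
Let Assumption~\ref{as:dens} hold and $0\le\varepsilon<1/\ph$. Let $g_i:\X\to[0,1]\cup\{-\infty\}$ be Borel functions such that $g_{i+1}\le g_i$, $\mu\{g_i=1\}\ge1/\ph$, and
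\begin{align}
\mu\{g_i=\lambda\}\le\varepsilon\quad\forall\,\lambda\in[0,1).
\end{align}
Suppose that, under some causal control law, $\lambda_i:=g_i(s_i)$ is nonnegative and nondecreasing up to the first time $T$ at which it equals $1$. Then
\begin{align}\label{eq:volbound}
\E[T]\le\frac{2\ph\,\mu(\X)}{(1-\varepsilon\ph)^2}.
\end{align}
\end{Lemma}

\begin{pf}
The volumes $P_i:=\mu\{g_i\ge\lambda_i\}$ are nonincreasing and lie in $[1/\ph,\mu(\X)]$. For $i<T$, let $Y_i:=1/\ph$ if $\lambda_{i+1}=1$, and $Y_i:=\min\{P_i-P_{i+1},1/\ph\}$ otherwise. Then
\begin{align}\label{eq:sumY}
\textstyle\sum_{i<T}Y_i\le(\mu(\X)-1/\ph)+1/\ph=\mu(\X).
\end{align}
Condition on a history up to time $i<T$, and define $q(\lambda):=\mu\{\lambda_i\le g_{i+1}<\lambda\}$. Since $g_{i+1}\le g_i$, we have $P_i-P_{i+1}\ge q(\lambda_{i+1})$.

For $x\in[0,1/\ph)$, let $\lambda^\star$ be the supremum of the $\lambda\in[\lambda_i,1)$ with $q(\lambda)\le x$. As $q$ is left-continuous, $q(\lambda^\star)\le x$. The event $Y_i\le x$ requires
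\begin{align*}
s_{i+1}\in\{\lambda_i\le g_{i+1}\le\lambda^\star\}\cap\{g_{i+1}<1\}.
\end{align*}
This set is determined by the history and has volume at most $x+\varepsilon$. The conditional mean of $Y_i$ is therefore at least
\begin{align*}
\int_0^{1/\ph-\varepsilon}\big(1-\ph(x+\varepsilon)\big)\,\mathrm dx=\frac{(1-\varepsilon\ph)^2}{2\ph}.
\end{align*}
Taking expectations in \eqref{eq:sumY} gives \eqref{eq:volbound}. $\hfill\square$
\end{pf}

Under Assumption~\ref{as:dens}, every certified scheme satisfies
\begin{align}\label{eq:fat}
\mu(S_\theta(c))\ge\mu(\mathbb L_\theta)\ge1/\ph,
\end{align}
because the successor of a point of $\mathbb L_\theta$ lies in $\mathbb L_\theta$ with probability one.

\begin{Definition}
A \emph{chain} from $\theta$ to $\theta'$ with gap $\varepsilon$ is a finite sequence of schemes $\theta^0=\theta,\dots,\theta^K=\theta'$ such that, for all $k<K$ and all $i$,
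\begin{align}\label{eq:chain}
\mu\Big(S_{\theta^k}(c_i)\setminus\bigcup_{l>k}S_{\theta^l}(c_i)\Big)\le\varepsilon.
\end{align}
\end{Definition}

The next theorem shows that, if only the feasible sets and $\ph$ are known, blocking can be excluded exactly when there is a chain with gap below $1/\ph$.

\begin{theorem}\label{th:generic}
(i) Let Assumption~\ref{as:dens} hold, and consider a chain of certified schemes with gap $\varepsilon<1/\ph$. At each time, apply $\pi_{\theta^k}(s_i)$ for the largest $k$ with $s_i\in S_{\theta^k}(c_i)$. This is a transfer, and it satisfies \eqref{eq:volbound}.

(ii) Let $c_0=\infty$. Consider a countable family of schemes with feasible sets of volume at least $1/\ph$, no two of which prescribe the same action at the same state. Suppose that it contains $\theta$ and $\theta'$, but no chain from $\theta$ to $\theta'$ with gap below $1/\ph$. Then there is a system satisfying Assumption~\ref{as:dens} for which every feasible set is invariant under its policy, and no transfer from $\theta$ to $\theta'$ is non-blocking.
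\end{theorem}

\begin{pf}
(i) We may take $K\ge1$. Let $g_i(s)$ be the largest $k/K$ with $s\in S_{\theta^k}(c_i)$, and $-\infty$ if there is none. By \eqref{eq:inv}, $g_i(s_i)$ is nondecreasing, so the rule is well defined and satisfies \eqref{eq:con}. Lemma~\ref{lem:vol} applies by \eqref{eq:fat} and \eqref{eq:chain}.

(ii) Let $\mathcal C$ be the set of schemes that start a chain to $\theta'$ with gap below $1/\ph$. It contains $\theta'$. Let $R$ be the union of the feasible sets of its members. We claim that
\begin{align}\label{eq:trap}
\mu(\X^0_\vartheta\setminus R)\ge1/\ph\quad\forall\,\vartheta\notin\mathcal C.
\end{align}
Otherwise, finitely many members of $\mathcal C$ cover $\X^0_\vartheta$ up to a volume below $1/\ph$. Listing $\vartheta$ and then their chains, one after the other, gives a chain with gap below $1/\ph$, which contradicts $\vartheta\notin\mathcal C$.

At a pair $(s,\pi_\vartheta(s))$ with $s\in\X^0_\vartheta$, let $s_+$ be uniform on $\X^0_\vartheta$ if $\vartheta\in\mathcal C$, and uniform on $\X^0_\vartheta\setminus R$ otherwise. At all other pairs, let it be uniform on a set of volume $1/\ph$ disjoint from $\X$. All feasible sets are invariant, and Assumption~\ref{as:dens} holds by \eqref{eq:trap}.

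At a state outside $R$, the only actions that keep the system in $\X$ belong to schemes outside $\mathcal C$, and they lead to a state outside $R$. A transfer started in the nonempty set $\X^0_\theta\setminus R$ thus never reaches $\X^0_{\theta'}\subseteq R$. $\hfill\square$
\end{pf}

\begin{Remark}
Let $c_0=\infty$. Suppose that the certified parameters form a connected set, on which $\X^0_\theta$ is continuous with respect to the volume of the symmetric difference. The parameters that can be reached from $\theta$ by finitely many steps of symmetric difference below $\varepsilon$ form an open and closed subset. Hence chains exist for every $\varepsilon>0$. Continuity thus makes every parameter reachable, with a bound on the expected time arbitrarily close to $2\ph\mu(\X)$, however long the path.
\end{Remark}

\section{Non-Blocking Updates for Linear Robust MPC}\label{sec:linear}

A chain may fail to exist, and finding one requires designing intermediate schemes. We now show that the two schemes alone suffice if some affine model lies between the real system and the MPC models.

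\begin{Assumption}\label{as:lin}
The set $\Z$ is convex. There are an affine map $G$ and a compact convex set $\W$ such that, for all $(s,a)\in\Z$,
\begin{align}
w:=s_+-G(s,a)\in\W\quad\text{almost surely},
\end{align}
and $G(s,a)+\W\subseteq\mathbb D_\theta(s,a)$ for every scheme considered.
\end{Assumption}

For convex $\Z$, this covers two common situations. In the first, the real system is linear with unknown matrices and additive noise, and each scheme has its own valid model with closed convex sets $\mathbb D_\theta$. Then $G$ is the true map and $\W$ is the convex hull of the noise support. In the second, the real system is nonlinear, and the schemes share a nominal linear model $G$, each with its own valid compact convex disturbance set. Then $\W$ is the intersection of these sets. The tube MPC example of \cite{GZ} has this form. The law of $w$ may depend on $(s,a)$.

\subsection{Parameter Updates via Interpolation}

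At time $i$, we solve
\begin{subequations}\label{eq:interp}
\begin{align}
\lambda_i:=\max_{\lambda\in[0,1],\,x,\,x'}\ &\lambda\\
\mathrm{s.t.}\quad&s_i=(1-\lambda)x+\lambda x',\\
&x\in S_\theta(c_i),\quad x'\in S_{\theta'}(c_i),
\end{align}
\end{subequations}
and use any maximizer to form the input
\begin{align}\label{eq:input}
a_i=(1-\lambda_i)\pi_\theta(x)+\lambda_i\pi_{\theta'}(x').
\end{align}
The rule uses neither $G$ nor $\W$, and $T$ is the first time at which $\lambda_i=1$. If the sets are convex, \eqref{eq:interp} is a convex problem in the variables $\lambda$, $(1-\lambda)x$ and $\lambda x'$.

When $\W$ has nonempty interior, let $\|\cdot\|$ be the norm with unit ball $\W-\W$, and let $\Delta$ be the diameter of $\X$ in this norm. For $w\in\W$ and $\|e\|=1$, the unused part of the disturbance set in direction $e$ is
\begin{align}
\xi(w,e):=\max\{t\ge0\mid w-te\in\W\}\in[0,1].
\end{align}
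We denote its smallest mean by
\begin{align}
\rho:=\inf_{(s,a)\in\Z,\ \|e\|=1}\E\,[\,\xi(w,e)\mid s,a\,].
\end{align}

\begin{theorem}\label{th:main}
Let $\theta$ and $\theta'$ be any two certified schemes, and let Assumption~\ref{as:lin} hold. Apply \eqref{eq:interp}--\eqref{eq:input} from a state at which \eqref{eq:interp} is feasible, e.g., any $s_0\in S_\theta(c_0)$.

(i) For every disturbance sequence in $\W$, \eqref{eq:con} holds, $\lambda_i$ is nondecreasing, and
\begin{align}\label{eq:tube}
s_i\in(1-\lambda_i)S_\theta(c_i)+\lambda_iS_{\theta'}(c_i).
\end{align}

(ii) Let $\W$ have nonempty interior. There are unit vectors $e_i$, determined by the history up to time $i$, such that for all $k\ge1$
\begin{align}\label{eq:path}
T>k\ \Rightarrow\ \textstyle\sum_{i<k}\xi(w_i,e_i)<\Delta-1.
\end{align}
Moreover, $\E[T]\le\Delta/\rho$. In particular,
\begin{align}\label{eq:unif}
\E[T]\le(n+1)\Delta
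\end{align}
if $w$ is uniform on $\W$, and $\E[T]\le2n\ph\mu(\W)\Delta$ under Assumption~\ref{as:dens}.

(iii) If Assumption~\ref{as:dens} holds and the sets $S_\theta(c)$, $S_{\theta'}(c)$ are convex, then $\E[T]\le2\ph\mu(\X)$.
\end{theorem}

The idea is to view the real state as the weighted mean of two virtual states, one for each scheme. Shifting weight to the new scheme displaces this mean. We cancel the displacement by changing the disturbance that both virtual states receive. As long as the changed disturbance stays in $\W$, both certificates continue to apply.

\begin{pf}
(i) Let $(\lambda_i,x,x')$ be the maximizer at time $i$. The pair $(s_i,a_i)$ is a convex combination of $(x,\pi_\theta(x))$ and $(x',\pi_{\theta'}(x'))$, so it lies in $\Z$. Set
\begin{align*}
y:=G(x,\pi_\theta(x)),\qquad y':=G(x',\pi_{\theta'}(x')).
\end{align*}
By \eqref{eq:inv} and Assumption~\ref{as:lin},
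\begin{align}\label{eq:yy}
y+\W\subseteq S_\theta(c_{i+1}),\quad y'+\W\subseteq S_{\theta'}(c_{i+1}).
\end{align}
Since $G$ is affine, $s_{i+1}=(1-\lambda_i)y+\lambda_iy'+w_i$. For $\eta\in[0,1-\lambda_i]$ and $\tilde w:=w_i-\eta(y'-y)$, this can be written as
\begin{align}\label{eq:slide}
s_{i+1}={}&(1-\lambda_i-\eta)(y+\tilde w)\nonumber\\
&+(\lambda_i+\eta)(y'+\tilde w).
\end{align}
By \eqref{eq:yy}, the weight $\lambda_i+\eta$ is feasible at time $i+1$ whenever $\tilde w\in\W$. Taking $\eta=0$ proves (i) by induction.

(ii) If $y=y'$, then $\tilde w=w_i$ for every $\eta$, so $\lambda_{i+1}=1$. In this case choose $e_i$ arbitrarily. Otherwise, let $D:=\|y'-y\|$ and $e_i:=(y'-y)/D$. Write $e_i=u'-u$ with $u,u'\in\W$. By \eqref{eq:yy}, the points $y'+u'$ and $y+u$ lie in $\X$. Their difference is $(D+1)e_i$, hence $D\le\Delta-1$.

We have $\tilde w\in\W$ whenever $\eta D\le\xi_i:=\xi(w_i,e_i)$, and therefore
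\begin{align*}
\lambda_{i+1}\ge\min\Big\{1,\ \lambda_i+\frac{\xi_i}{\Delta-1}\Big\}.
\end{align*}
If $T>k$, then $\lambda_k<1$, and summing gives \eqref{eq:path}. Since $\xi_i\le1$, it follows that $\sum_{i<T}\xi_i\le\Delta$, also when $T=\infty$. Both $e_i$ and the event $\{T>i\}$ are determined at time $i$, so
\begin{align*}
\rho\,\E[T]=\rho\sum_{i\ge0}\Prob[T>i]\le\E\Big[\sum_{i<T}\xi_i\Big]\le\Delta.
\end{align*}

To bound $\rho$, we use an inclusion that goes back to Rogers and Shephard \cite{RS}. For a unit vector $e=u'-u$ with $u,u'\in\W$, and $t\in[0,1]$, convexity gives
\begin{align*}
(1-t)\W+tu'\subseteq\W\cap(\W+te).
\end{align*}
The set on the right is $\{w\in\W\mid\xi(w,e)\ge t\}$. Thus
\begin{align}\label{eq:RS}
\mu\{\xi(\cdot,e)\ge t\}\ge(1-t)^n\mu(\W).
\end{align}
For uniform $w$, integration over $t$ gives $\rho\ge1/(n+1)$. Under Assumption~\ref{as:dens}, \eqref{eq:RS} gives $\Prob[\xi<t\mid s,a]\le\kappa t$ with $\kappa:=n\ph\mu(\W)\ge1$, hence $\rho\ge1/(2\kappa)$.

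(iii) Let $g_i(s)$ be the value of \eqref{eq:interp} at the state $s$. The feasible pairs $(s,\lambda)$ form the convex hull of $S_\theta(c_i)\times\{0\}$ and $S_{\theta'}(c_i)\times\{1\}$. Hence $g_i$ is concave and upper semicontinuous, and $g_{i+1}\le g_i$.

Let $\lambda\in[0,1)$, and let $s$ be an interior point of $\{g_i\ge\lambda\}$. Then $s=(1-t)\tilde s+tx'$ with $g_i(\tilde s)\ge\lambda$, $x'\in S_{\theta'}(c_i)$ and $t\in(0,1)$, so $g_i(s)>\lambda$. The set $\{g_i=\lambda\}$ thus lies in the boundary of a convex set and has zero volume. By (i) and \eqref{eq:fat}, Lemma~\ref{lem:vol} applies with $\varepsilon=0$. $\hfill\square$
\end{pf}

\begin{Remark}
None of the bounds depends on $\theta$ or $\theta'$. The schemes may differ in horizon, cost, feedback gain, model and operating point. Their policies may be discontinuous, and their tubes may touch the constraints at all times. The learning method can therefore be a global search as well as a gradient method.
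\end{Remark}

\subsection{Parameter Updates with Degenerate Disturbances}

Disturbances often act on only some of the states. Then $\W$ has empty interior and Assumption~\ref{as:dens} fails. The directions that the disturbance does not provide can instead be obtained from the stability of the undisturbed closed loop.

In this subsection $G$ and $\W$ are known, $0\in\W$, and the $w_i$ are independent and identically distributed (i.i.d.). Let $|w|_\W:=\min\{t\ge0\mid w\in t\W\}$, and let $d_\X$ be the Euclidean diameter of $\X$.

\begin{Assumption}\label{as:nom}
There are $H\ge1$ and $r>0$ such that, for $\vartheta\in\{\theta,\theta'\}$, the sets $S_\vartheta(c)$ are convex, and $H$ iterations of $f_\vartheta(x):=G(x,\pi_\vartheta(x))$ take every point of $\X^0_\vartheta$ to the center of a Euclidean ball of radius $r$ contained in $\mathbb L_\vartheta$.
\end{Assumption}

For convex schemes, this holds if each undisturbed closed loop converges uniformly to a steady state in the interior of $\mathbb L_\vartheta$. No margin is required for the disturbed trajectories.

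\begin{theorem}\label{th:deg}
Let Assumptions~\ref{as:lin} and \ref{as:nom} hold for two certified schemes, and let $\Prob[\,|w|_\W<1\,]>0$. Then there is a transfer that satisfies \eqref{eq:tube}, for some nondecreasing weights $\lambda_i$, and
\begin{align}\label{eq:deg}
\E[T]\le\frac{H\,(1+d_\X/r)}{1-\E\big[\max_{i<H}|w_i|_\W\big]}<\infty.
\end{align}
If $w$ is uniform on a set $\W$ of dimension $d\in\{0,\dots,n\}$, the bound equals $H(dH+1)(1+d_\X/r)$.
\end{theorem}

\begin{pf}
We work in blocks of $H$ steps. Within a block, the weights $\omega_\theta=1-\lambda$ and $\omega_{\theta'}=\lambda$ are constant, and a fraction $\nu$ of each virtual state is kept free of disturbances. We maintain
\begin{align}\label{eq:four}
s_i=\sum_{\vartheta\in\{\theta,\theta'\}}\omega_\vartheta\big(\nu p_\vartheta+(1-\nu)x_\vartheta\big)
\end{align}
with $p_\vartheta,x_\vartheta\in S_\vartheta(c_i)$, which implies \eqref{eq:tube} by convexity. Each block starts with $\nu=1$ and $p_\vartheta=x_\vartheta$. The first has $\lambda=0$, $x_\theta=s_0$ and any $x_{\theta'}\in\mathbb L_{\theta'}$.

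We apply the input obtained from \eqref{eq:four} by replacing each of the four points with its image under $\pi_\vartheta$. Then \eqref{eq:con} holds by convexity. After observing $w_i$, we set $\nu^+:=\min\{\nu,1-|w_i|_\W\}$, $p^+_\vartheta:=f_\vartheta(p_\vartheta)$ and
\begin{align*}
x^+_\vartheta:=\frac{(\nu-\nu^+)f_\vartheta(p_\vartheta)+(1-\nu)f_\vartheta(x_\vartheta)+w_i}{1-\nu^+}.
\end{align*}
If $\nu^+=1$, then $w_i=0$ and we take $x^+_\vartheta:=p^+_\vartheta$. Since $G$ is affine, \eqref{eq:four} holds at time $i+1$.

As $0\in\W$, we have $p_\vartheta^+\in S_\vartheta(c_{i+1})$. For $\nu^+<1$, the vector $\tilde w:=w_i/(1-\nu^+)$ lies in $\W$, and $x_\vartheta^+$ is a convex combination of $f_\vartheta(p_\vartheta)+\tilde w$ and $f_\vartheta(x_\vartheta)+\tilde w$. Hence $x^+_\vartheta\in S_\vartheta(c_{i+1})$ as well.

At the end of a block, $\nu=1-\max|w_i|_\W$, the maximum being over that block. By Assumption~\ref{as:nom}, the ball of radius $\nu r$ around $\bar x_\vartheta:=\nu p_\vartheta+(1-\nu)x_\vartheta$ lies in the current set $S_\vartheta(c_i)$. Let $\eta:=\min\{1-\lambda,\nu r/d_\X\}$. Start the next block with the weight $\lambda+\eta$ and the points
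\begin{align*}
x_\vartheta:=\bar x_\vartheta-\eta(\bar x_{\theta'}-\bar x_\theta)\in S_\vartheta(c_i).
\end{align*}
As in \eqref{eq:slide}, they represent the same real state.

The transfer is complete at the latest when $\lambda=1$. The final values of $\nu$ in the blocks up to then sum to at most $d_\X/r+1$. Each is independent of the preceding blocks, and its mean is the denominator in \eqref{eq:deg}. Taking expectations as in Theorem~\ref{th:main} proves \eqref{eq:deg}. For uniform $w$, $\Prob[\max_{i<H}|w_i|_\W\le t]=t^{dH}$ on $(0,1]$, so the denominator is $1/(dH+1)$. $\hfill\square$
\end{pf}

Assumption~\ref{as:nom} cannot simply be dropped. For $s_+=s+a+w$ with $a\in-\W$, every translate $v+\W$ is invariant under $a=v-s$. No transfer exists between two translates whose offset lies outside the span of $\W$.

\section{Stability of MPC with Arbitrary Parameter Updates}\label{sec:stab}

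We now let any learning method propose certified parameters, possibly at every sampling time and on the basis of all past data. Algorithm~\ref{alg} implements them. It performs one update per sample as long as the state lies in the level set of each proposal, and interpolates otherwise.

\begin{algorithm2e}[t]
\caption{Non-blocking safe and stable learning}\label{alg}
\KwIn{certified $\theta$, and $c_0<\infty$ with $s_0\in S_\theta(c_0)$}
Set $\mathrm{done}=\mathrm{true}$\\
\For{$i=0,1,\dots$}{
\If{$\mathrm{done}$}{$\theta'\leftarrow$ latest proposal, $\mathrm{done}=\mathrm{false}$}
Solve \eqref{eq:interp} with $c_i=\gamma^ic_0$ and apply \eqref{eq:input}\\
\If{$\lambda_i=1$}{$\theta\leftarrow\theta'$, $\mathrm{done}=\mathrm{true}$}
}
\end{algorithm2e}

\begin{theorem}\label{th:stab}
Let Assumption~\ref{as:lin} hold for the initial parameter and all proposals, and let $\tau<\infty$ be a bound on $\E[T]$ from Theorem~\ref{th:main} that applies to all of them. Then Algorithm~\ref{alg} has the following properties.

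(i) Conditions \eqref{eq:con} and \eqref{eq:tube} hold at all times.

(ii) Given the history at its start, each transfer satisfies $\E[T]\le\tau$ and $\Prob[\,T>k\lceil2\tau\rceil\,]\le2^{-k}$ for all $k\ge1$.

(iii) Suppose that, for one $\mathcal K$ function $\psi$ and all these parameters, $S_\theta(c)$ lies within distance $\psi(c)$ of $\mathbb L_\theta$. Then
\begin{align}\label{eq:KL}
\mathrm{dist}\big(s_i,(1-\lambda_i)\mathbb L_\theta+\lambda_i\mathbb L_{\theta'}\big)\le\psi(\gamma^ic_0).
\end{align}
If moreover the sets $\mathbb L_\theta$ of the proposals converge in Hausdorff distance to a convex set $\mathbb L_\infty$, then $\mathrm{dist}(s_i,\mathbb L_\infty)\to0$ almost surely.
\end{theorem}

\begin{pf}
If $\lambda_i=1$, then $a_i=\pi_{\theta'}(s_i)$ and $s_{i+1}\in S_{\theta'}(c_{i+1})$. The next transfer thus starts from a feasible state at the level $c_{i+1}$, and (i) follows from Theorem~\ref{th:main}.

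The bound $\tau$ holds from any state at which \eqref{eq:interp} is feasible, hence also for the remaining time of a transfer in progress. By Markov's inequality, each further period of $\lceil2\tau\rceil$ samples completes it with conditional probability at least $1/2$. This proves (ii).

Projecting $x$ on $\mathbb L_\theta$ and $x'$ on $\mathbb L_{\theta'}$ in \eqref{eq:interp} gives \eqref{eq:KL}. By (ii), all transfers end almost surely, so the times at which the two parameters in use were read tend to infinity. Their sets, and every convex combination of them, therefore converge to $\mathbb L_\infty$. $\hfill\square$
\end{pf}

\begin{Remark}
The right-hand side of \eqref{eq:KL} is the bound that holds without learning. In contrast to \cite[Theorems~5 and 6]{GZ}, it contains no term due to the updates, and needs neither convergence of the parameters nor regularity of $\hat V_\theta$ in $\theta$. It thus covers stochastic gradient methods with arbitrarily small batches. A learner that waits for each transfer never has a step shortened, and its first $p$ updates take at most $p(\tau+1)$ samples on average, apart from the time it spends collecting data.
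\end{Remark}

\section{Worst-Case Examples}\label{sec:ex}

The first example shows that the transfer times are optimal. The second shows that Theorem~\ref{th:main} fails under arbitrarily weak nonlinearities.

\subsection{Transfer Time}

Let $\W$ be compact and convex with nonempty interior, and let the $w_i$ be i.i.d.\ with a support whose convex hull is $\W$. Take $\|e\|=1$, $\Delta>1$ and $v:=(\Delta-1)e$, and consider
\begin{align}\label{eq:int}
s_+=s+a+w,\quad a\in-\W,\quad s\in[0,v]+\W.
\end{align}
The state constraint set has diameter $\Delta$. The policies $\pi_\theta(s)=-s$ on $\W$ and $\pi_{\theta'}(s)=v-s$ on $v+\W$ are certified robust MPC schemes with horizon one, zero cost, and these two sets as terminal sets. Choose $s_0\in\W$ with $\xi(s_0,e)=0$, e.g., $s_0=u-\xi(u,e)e$ for any $u\in\W$.

\begin{theorem}\label{th:lower}
Every transfer from $\theta$ to $\theta'$ for \eqref{eq:int}, even one that knows the system and the disturbance law, almost surely satisfies
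\begin{align}\label{eq:lowpath}
\textstyle\sum_{i<k}\xi(w_i,e)<\Delta-1\ \Rightarrow\ T>k.
\end{align}
Consequently:

(i) For every such disturbance law, the bound $\Delta/\rho$ in Theorem~\ref{th:main} cannot be lowered below $(\Delta-1)/\rho$.

(ii) In every dimension, the bound $2\ph\mu(\X)$ cannot be lowered by more than $2$, either in Theorem~\ref{th:main} or in Theorem~\ref{th:generic} as $\varepsilon\to0$.

(iii) Consider all problems satisfying Assumption~\ref{as:lin} with full-dimensional uniform disturbances and given $n$ and $\Delta$. For every $k\ge1$, the smallest achievable worst-case value of $\Prob[T>k]$ is
\begin{align}\label{eq:minimax}
\Prob[\,\beta_1+\dots+\beta_k<\Delta-1\,],
\end{align}
where the $\beta_j$ are i.i.d.\ with $\Prob[\beta_j\ge t]=(1-t)^n$ on $[0,1]$. The rule \eqref{eq:interp}--\eqref{eq:input} attains it for all $k$ simultaneously.
\end{theorem}

\begin{pf}
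Let $y_i:=s_i+a_i$ for $i<T$. Since $s_{i+1}$ lies almost surely in the closed convex set $[0,v]+\W$, we have $y_i+\W\subseteq[0,v]+\W$. Comparing support functions gives $y_i=t_ie$ with $t_i\in[0,\Delta-1]$.

At time $0$, the input constraint reads $s_0-t_0e\in\W$, so $t_0=0$. Likewise $s_0-v\notin\W$, so $T\ge1$. For $i+1<T$, the input constraint reads
\begin{align*}
-a_{i+1}=w_i-(t_{i+1}-t_i)e\in\W,
\end{align*}
hence $t_{i+1}-t_i\le\xi(w_i,e)$. For $i+1=T$, the condition $s_T\in v+\W$ gives the same inequality with $t_T:=\Delta-1$. Summing proves \eqref{eq:lowpath}.

If $\E[T]<\infty$, Wald's identity now gives
\begin{align*}
\E[T]\,\E[\xi(w,e)]\ge\Delta-1.
\end{align*}
Taking the infimum over $e$ proves (i).

For (ii), let $w$ be uniform on $[0,1]^n$ and let $e$ be the first coordinate vector. Then $\ph=1$, $\mu(\X)=\Delta$ and $\E[\xi]=1/2$, so $\E[T]\ge2\ph\mu(\X)-2$. The schemes $a=te-s$ on $te+\W$, $t\in[0,\Delta-1]$, provide chains of arbitrarily small gap.

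For (iii), let $\W=\{w\ge0\mid\sum_jw^{(j)}\le1\}$ with the same $e$. Then $\xi(w,e)=w^{(1)}$ has the law of $\beta_1$, and \eqref{eq:lowpath} shows that \eqref{eq:minimax} is a lower bound. Conversely, in any problem of the class, \eqref{eq:RS} shows that $\xi(w_i,e_i)$, given the history, stochastically dominates $\beta_1$. Replace the terms of the sum in \eqref{eq:path} by independent copies of $\beta_1$, starting with the last. No replacement decreases the probability that the sum is below $\Delta-1$. Hence \eqref{eq:minimax} bounds $\Prob[T>k]$ under \eqref{eq:interp}--\eqref{eq:input}. $\hfill\square$
\end{pf}

In this example no controller keeps a positive margin from the constraints. For $\Delta>2$ the feasible sets are disjoint, so waiting for $\theta'$ to become feasible under $\pi_\theta$ blocks learning forever.

\subsection{Curved Steady States}

Consider $s_+=F(s,a)+w$ with $F$ continuously differentiable. A steady state is a pair $z=(s,a)$ with $F(z)=s$.

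\begin{theorem}\label{th:curved}
Let $z_\star$ be a steady state whose linearization $(A,B)$ is stabilizable, with $B$ of full column rank. Suppose that every neighborhood of $z_\star$ contains two steady states whose connecting segment does not consist entirely of steady states. Then there are a convex set $\Z$, an ellipsoid $\W$ and two certified schemes such that, in at least one direction, no trajectory satisfying \eqref{eq:con} with disturbances in $\W$ leads from one feasible set to the other.
\end{theorem}

\begin{pf}
Choose $K$, $\gamma$ and coordinates such that $|A+BK|<\gamma<1$. For two steady states $\bar z_0,\bar z_1$ as in the statement, define
\begin{align*}
\bar z_\lambda&=(\bar s_\lambda,\bar a_\lambda):=(1-\lambda)\bar z_0+\lambda\bar z_1,\\
g(\lambda)&:=F(\bar z_\lambda)-\bar s_\lambda,\qquad(v,u):=\bar z_1-\bar z_0.
\end{align*}
Then $g(0)=g(1)=0$ and $g\not\equiv0$. As the two points approach $z_\star$, we have, uniformly in $\lambda\in[0,1]$,
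\begin{align*}
g'(\lambda)=(A-I)v+Bu+o(|v|+|u|).
\end{align*}
Since $g'$ integrates to zero, both $(A-I)v+Bu$ and $g'$ are $o(|v|+|u|)$. As $B$ has full column rank, $|u|=O(|v|)$. We can therefore fix a pair for which $v\ne0$, $|g'|\le|v|/2$, and the linearizations $(A_j,B_j)$ at both points satisfy $|A_j+B_jK|<\gamma$.

Let $\W$ be the ball of radius $\epsilon$ around the origin. For $j=0,1$, take the policy $\bar a_j+K(s-\bar s_j)$ on the ball of radius $2\epsilon/(1-\gamma)$ around $\bar s_j$, with $\hat V=|s-\bar s_j|$ and $\delta=\epsilon$. Let $\Z$ be the closed $C\epsilon$-neighborhood of the segment $[\bar z_0,\bar z_1]$, with $C$ independent of $\epsilon$ and large enough to contain the graphs of both policies. For small $\epsilon$, both satisfy Definition~\ref{def:cert}. They can be written as robust MPC schemes as in \cite[Lemma~1]{GZ}.

Along a trajectory in $\Z$, choose $\lambda_i\in[0,1]$ with $|(s_i,a_i)-\bar z_{\lambda_i}|\le C\epsilon$. Then
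\begin{align}\label{eq:drift}
(\lambda_{i+1}-\lambda_i)v=g(\lambda_i)+O(\epsilon),
\end{align}
uniformly over trajectories. On the two feasible sets, $\lambda_i=O(\epsilon)$ and $\lambda_i=1-O(\epsilon)$, respectively. With $h:=v^\top g/|v|^2$, we obtain $\lambda_{i+1}=\lambda_i+h(\lambda_i)+O(\epsilon)$, and $\lambda+h(\lambda)$ is increasing because $|h'|\le1/2$. There are three cases, in each of which we take $\epsilon$ small enough.
\begin{enumerate}
\item If $h(\lambda^\star)<0$ for some $\lambda^\star\in(0,1)$, then $\lambda_i\le\lambda^\star$ implies $\lambda_{i+1}\le\lambda^\star$. Scheme $1$ cannot be reached from scheme $0$.
\item If $h(\lambda^\star)>0$ for some $\lambda^\star\in(0,1)$, then $\lambda_i\ge\lambda^\star$ implies $\lambda_{i+1}\ge\lambda^\star$. Scheme $0$ cannot be reached from scheme $1$.
\item If $h\equiv0$, then $\lambda_{i+1}-\lambda_i=O(\epsilon)$, and \eqref{eq:drift} gives $g(\lambda_i)=O(\epsilon)$. There is an interval inside $(0,1)$ on which $|g|$ is bounded away from zero. A connecting trajectory can neither visit it nor jump over it. $\hfill\square$
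\end{enumerate}
\end{pf}

\section{Conclusions}\label{sec:concl}

For linear robust MPC with convex constraints and disturbances of bounded density, safety and stability place no restriction on which certified parameter may follow which. Every update can be implemented with the constraints and the decay rate intact. The cost is a delay, whose minimax distribution we have determined for uniform disturbances. Degenerate disturbances are covered under a nominal stability condition, with a bound that we do not claim to be optimal. For nonlinear systems blocking can be unavoidable, and the feasible sets exclude it exactly when they form a chain with gap below $1/\ph$. All guarantees presuppose that the models in use are valid. Establishing this from data is a separate question.

\begin{thebibliography}{99}

\bibitem{Burridge} R.~R. Burridge, A.~A. Rizzi, and D.~E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. {\em International Journal of Robotics Research}, 18(6), 1999.

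\bibitem{GZ20} S.~Gros and M.~Zanon. Data-driven economic NMPC using reinforcement learning. {\em IEEE Transactions on Automatic Control}, 65(2), 2020.

\bibitem{GZ} S.~Gros and M.~Zanon. Learning for MPC with stability \& safety guarantees. {\em Automatica}, 146, 2022. arXiv:2012.07369.

\bibitem{HM} J.~P. Hespanha and A.~S. Morse. Switching between stabilizing controllers. {\em Automatica}, 38(11), 2002.

\bibitem{Hewing} L.~Hewing, K.~P. Wabersich, M.~Menner, and M.~N. Zeilinger. Learning-based model predictive control: Toward safe learning in control. {\em Annual Review of Control, Robotics, and Autonomous Systems}, 3, 2020.

\bibitem{KG} I.~Kolmanovsky and E.~G. Gilbert. Multimode regulators for systems with state \& control constraints and disturbance inputs. In {\em Control Using Logic-Based Switching}. Springer, 1997.

\bibitem{Lei} C.~Lei, S.~Siriya, D.~Ne\v{s}i\'c, and Y.~Pu. Learning-based homothetic tube MPC with non-asymptotic guarantees. arXiv:2607.12343, 2026.

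\bibitem{Li} Y.~Li, S.~Das, and N.~Li. Online optimal control with affine constraints. In {\em Proceedings of AAAI}, 2021. arXiv:2010.04891.

\bibitem{FG} D.~Liao-McPherson, T.~Skibik, T.~Cunis, I.~Kolmanovsky, and M.~M. Nicotra. A feasibility governor for enlarging the region of attraction of linear model predictive controllers. arXiv:2011.01924, 2020.

\bibitem{Limon} D.~Limon, I.~Alvarado, T.~Alamo, and E.~F. Camacho. Robust tube-based MPC for tracking of constrained linear systems with additive disturbances. {\em Journal of Process Control}, 20(3), 2010.

\bibitem{Nguyen} H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd. Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints. {\em Automatica}, 49(9), 2013.

\bibitem{Peskin} C.~S. Peskin, G.~M. Odell, and G.~F. Oster. Cellular motions and thermal fluctuations: the Brownian ratchet. {\em Biophysical Journal}, 65(1), 1993.

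\bibitem{RS} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. {\em Archiv der Mathematik}, 8, 1957.

\bibitem{Rossiter} J.~A. Rossiter, B.~Kouvaritakis, and M.~Bacic. Interpolation based computationally efficient predictive control. {\em International Journal of Control}, 77(3), 2004.

\bibitem{Saligrama} V.~Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

\bibitem{Xu} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

\bibitem{ZG21} M.~Zanon and S.~Gros. Safe reinforcement learning using robust MPC. {\em IEEE Transactions on Automatic Control}, 66(8), 2021.

\end{thebibliography}

\end{document}
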